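# Gradient Explosion and Representation Shrinkage in Trained Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At initialization, a deep fully-connected network must either have exploding gradients or squeeze its inputs into a narrow cone. We prove that this dilemma persists after training, and we determine how much training it takes to remove it. Suppose that a layer-normalized network of finite width is modified, by any procedure, through arbitrary biases, arbitrarily large weight updates of rank $k$, and small updates of full rank. Then it can keep at most $e^{O(k)}$ inputs apart without gradient explosion. Conversely, rank $O(\log N)$ suffices to carry any $N$ separated inputs through any number of wide layers. It follows that a deep plain network with stable signal propagation is almost constant on the input sphere until the rank of the update is proportional to the input dimension. A residual network, in contrast, can approximate the identity by changing its biases alone.

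## 1 Introduction

Plain networks become harder to train as layers are added (He et al., 2016). The usual explanation comes from the theory of signal propagation. A random nonlinear layer distorts the angles between data points, and the distortion accumulates with depth.

The paper *Gradient Explosion and Representation Shrinkage in Infinite Networks*, cited below as [GERS], turned this explanation into an inequality. Whatever the variances and activations, an infinitely wide random network with many nonlinear layers has either a large Jacobian or a layer where all inputs are strongly aligned. The second effect is called *representation shrinkage*.

That paper reads the trade-off as a property of the architecture, and suggests that training has to spend time undoing it. Its theorem, however, concerns a network that has not been trained at all. The proof needs Gaussian preactivations, and a single large gradient step destroys this property. As far as the theorem can tell, the problem might disappear after one step.

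We show that it does not. An update of rank $k$ can protect about $k$ dimensions of the signal, and the trade-off applies to all the others. The proof does not follow any training dynamics. It holds simultaneously for all such updates, including those chosen with full knowledge of the data and the initial weights.

### 1.1 RELATED WORK

**Signal propagation:** The mean-field recursion was developed by Poole et al. (2016) and Schoenholz et al. (2017), and its Hermite form by Daniely et al. (2016). Besides [GERS], conflicts between nonlinearity, gradients and collapse were described by Labatie (2019), Yang et al. (2019) and Martens et al. (2021). Recent studies include Everett (2026) and Matzberger & Prochno (2026). These analyses concern random weights.

**Networks near initialization:** Allen-Zhu et al. (2019) control forward and backward passes under all perturbations of small operator norm. Such perturbations barely change the representations. Yang & Hu (2021) and Lauditi et al. (2026) describe feature learning by following a given algorithm in the infinite-width limit. Vaintrob & Hänni (2026) split layers of mean-field Bayesian networks into an active part and a Gaussian part.

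**Compression in trained networks:** Deep trained networks are observed to have low-dimensional representations (Ansuini et al., 2019; Masarczyk et al., 2023). Timor et al. (2023) and Jacot (2023) derive a low-rank bias from minimization of the weight norm. We assume no optimality or regularization.

**Large deviations:** Atypical Gaussian networks were studied by Li & Saad (2020) and Macci et al. (2026).

**Borrowed tools:** Revealing a Gaussian matrix one subspace at a time is the conditioning method of Bolthausen (2014) and Bayati & Montanari (2011). Our greedy choice of the subspace imitates weak regularity lemmas (Frieze & Kannan, 1999). Our converse combines the Johnson–Lindenstrauss lemma with a low-rank channel inside a random network, as in Mastrogiuseppe & Ostojic (2018).

### 1.2 CONTRIBUTION

We prove an exponential form of the trade-off that holds at finite width and uniformly over trained weights (theorem 1). We know of no earlier version that allows training to change the representations by an amount of order one.

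We also prove a converse (theorem 2). Together they show that the rank needed to repair a wide network on $N$ separated inputs is $\Theta(\log N)$, for every such dataset. Two consequences are a separation between plain and residual networks after training (corollary 1 and proposition 1) and a sharp bound on the information a very deep network must acquire (corollary 2).

## 2 SET-UP

### 2.1 NOTATION

For $u,v\in\mathbb R^m$ we write
$$\langle u,v\rangle=\frac1m\sum_i u_iv_i,\qquad |v|=\sqrt{\langle v,v\rangle}.$$
Balls, spheres and isometries refer to this norm. The Euclidean norm is $\|v\|$, and the size of a set is $\#S$.

For $M\in\mathbb R^{n\times m}$, the singular values $s_1(M)\ge s_2(M)\ge\dots$ are taken with respect to $|\cdot|$ on both sides. For square matrices they are the usual ones. We put
$$\|M\|_{op}=s_1(M),\qquad \|M\|_F^2=\sum_j s_j(M)^2,\qquad \|M\|_{av}^2=\frac1m\|M\|_F^2 .$$
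Thus $\|M\|_{av}^2=\mathbb E|Mv|^2$ for a standard Gaussian $v$, and $\|M\|_{av}\le\|M\|_{op}$.

As in [GERS], $\|f\|_{\mathcal N}^2=\mathbb E f(X)^2$ for $X\sim\mathcal N(0,1)$. The Hermite coefficients of $f$ are $\hat f_j$, and $\overline f(t)=\hat f_0+\hat f_1t$. Scalar functions act on vectors coordinatewise.

### 2.2 THE TRAINED NETWORK

The network has width $n$, depth $L$ and input dimension $d\le n$. For an input $h^{(0)}=x$ with $|x|\le1$ it computes
$$y^{(l)}=W^{(l)}h^{(l-1)}+b^{(l)},\qquad z^{(l)}=\frac{y^{(l)}}{|y^{(l)}|},\qquad h^{(l)}=\phi_l\big(z^{(l)}\big).\tag{2.1}$$
We write $J_{j\to l}=\partial z^{(l)}/\partial h^{(j)}$, so $J_{0\to L}$ is the input-output Jacobian.

The activations are chosen freely from a finite family $\Phi$ of non-affine Lipschitz functions that are $C^1$ outside a finite set. ReLU, leaky ReLU, tanh, erf and GELU all qualify. Multiplying $\phi_l$ and $b^{(l+1)}$ by the same positive number changes no preactivation, so we assume $|\phi(0)|+\mathrm{Lip}(\phi)\le1$. At a kink, $\phi'$ may be given any value in $[-1,1]$, and Jacobians are computed by the chain rule.

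The initial weight matrices $G^{(l)}$ are independent, with independent $\mathcal N(0,1/\text{fan-in})$ entries. The normalization makes the choice of variance immaterial. We call the parameters **$(k,\eta)$-close** to the initialization if
$$s_k\big(W^{(l)}-G^{(l)}\big)\le\eta\qquad\text{for every }l.$$
The biases and the $k-1$ largest singular values of each update are unrestricted.

**Observation 1.** *The gradient of one example's loss with respect to $W^{(l)}$ has rank at most one. So SGD that has processed $T$ examples, with any step sizes and momentum, stays $(T+1,0)$-close. Also, $s_k(M)\le\|M\|_F/\sqrt k$. So any algorithm that moves each matrix by at most $\eta\sqrt k$ in Frobenius norm stays $(k,\eta)$-close.*

Fix $\rho\in[0,1)$. A set $S$ of inputs is **$\rho$-spread** if no $y^{(l)}$ vanishes on $S$ and
$$\big\langle z^{(l)}(x),z^{(l)}(x')\big\rangle\le\rho\qquad\text{for all distinct }x,x'\in S\text{ and all }1\le l\le L.$$

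Training can move each neuron to a different part of its activation function. We therefore measure nonlinearity after the least favourable shift and scaling:
$$\nu_\rho(\phi)=\min\Big\{\|f-\overline f\|_{\mathcal N}^2\ :\ f(t)=\phi(\mu+\sigma t),\ |\mu|\le2,\ \tfrac12\sqrt{1-\rho}\le\sigma\le1\Big\}.$$
Since $\phi$ is not affine, compactness gives $\nu_\rho(\phi)>0$. Since $\phi$ is 1-Lipschitz, $\nu_\rho(\phi)\le1$.

## 3 MAIN RESULT

**Theorem 1.** *There are $c,C>0$, depending only on $\Phi$ and $\rho$, with the following property. Let $L\ge2$, $\eta=e^{-CL}$ and $1\le k\le\eta d$. Let $\mathcal X$ be a fixed set of inputs that can be covered by $e^{cn}$ balls of radius $\eta$. With probability at least $1-e^{-cn}$ over the initialization, the following holds for all $(k,\eta)$-close parameters at once.*

*Every $\rho$-spread set $S\subset\mathcal X$ with $\log\#S\ge CL^3k$ contains an input $x$ with*
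$$\max_{1\le l\le L}\big\|J_{0\to l}(x)\big\|_{av}^2\ \ge\ \frac{1-\rho}{8}\,\exp\Big(\frac{1-\rho}{2}\sum_{l=1}^{L-1}\nu_\rho(\phi_l)\Big).\tag{3.1}$$

In particular, $\mathcal X$ can be any dataset with at most $e^{cn}$ points. The proof is in appendix A.1, and remark 2 extends it to orthogonal initialization.

The theorem leaves a trained network four possibilities.

1. **Gradients explode.** The Jacobian of some layer is exponentially large at a data point. This is so even on average over directions.
2. **The representation shrinks.** Among any $e^{CL^3k}$ inputs, two become aligned at some layer. This number does not depend on the width or the input dimension.
3. **The total nonlinearity is small.** The network is shallow, or its activations are close to affine.
4. **The update has high rank.** In some layer, at least $k$ singular values of the update exceed $\eta$.

*Sketch of proof.* A trained weight matrix does not act on the data like a fresh Gaussian matrix. We show that it does so outside a subspace of dimension $O(L^2k)$.

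To find the subspace, we look for a pair of inputs on which the mean-field prediction fails, reveal the matrix on that pair, and repeat. Each failure has conditional probability $e^{-\Omega(n)}$. The update can be described accurately enough by $O(nL^2k)$ bits, so it cannot account for more than $O(L^2k)$ failures.

We then label every input by its rounded components along the revealed subspaces and the ranges of the updates. A large spread set contains two inputs with the same label. On this pair, everything that training has built acts as a common bias. Their difference therefore propagates as in a random network, where each nonlinear layer stretches infinitesimal differences more than finite ones. Since the pair stays apart, the Jacobian must grow exponentially. $\square$

**Remark 1.** *The condition $k\le e^{-CL}d$ does not exclude very deep networks, because the theorem can be applied to the first few layers. The right side of (3.1) exceeds a given $K^2\ge4$ at a depth $L_0=O(\log K)$, where $\eta=K^{-O(1)}$. So at any depth $L\ge L_0$, if $k\le\eta d$ and the first $L_0$ layers are $(k,\eta)$-close, a spread set on which all $\|J_{0\to l}\|_{av}\le K$ satisfies*
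$$\log\#S\le O(\log^3K)\cdot k.$$

The linear relation between $\log\#S$ and $k$ cannot be improved on any dataset.

**Theorem 2.** *Assume that $\hat\phi_1\neq0$ for every $\phi\in\Phi$, as holds for all the examples above. Let $0\le\rho_0<\rho$, and let the biases have independent $\mathcal N(0,\sigma_b^2)$ entries, with $\sigma_b\ge0$. There are $K,C$, depending only on $\Phi,\rho_0,\rho,\sigma_b$, with the following property.*

*Fix a depth $L$ and a set $S$ of $N\ge2$ unit inputs with pairwise correlations at most $\rho_0$. For each $n$ there are deterministic matrices $\Delta^{(l)}$ with*
$$\operatorname{rank}\Delta^{(l)}\le C\log N,\qquad \|\Delta^{(1)}\|_{av}\le C,\qquad \|\Delta^{(l)}\|_{op}\le C\quad(l\ge2),$$
*such that the weights $G^{(l)}+\Delta^{(l)}$ satisfy the following with probability tending to one as $n\to\infty$. The set $S$ is $\rho$-spread, and on $S$ we have $\|J_{0\to l}\|_{av}\le K$ for all $l\le L$ and $\|J_{j\to l}\|_{op}\le K$ for all $1\le j<l\le L$.*

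The proof is in appendix A.2. Separated inputs satisfy $\log N=O(d)$, so remark 1 applies with $k$ a small multiple of $\log N$. Hence, for large $N$, $L$ and $n$, the least rank that removes both problems is $\Theta(\log N)$, with constants independent of the depth, the width and the dataset.

Residual networks behave differently. [GERS] shows that at initialization they obey the same trade-off unless their branches have small variance. Take the residual block of that paper and give it trainable biases:
$$Y=Uz^{(l-1)}+b,\qquad y=z^{(l-1)}+V\phi_l\big(Y/|Y|\big)+b',\qquad z^{(l)}=y/|y|.$$

**Proposition 1.** *For any depth, any weight matrices and any $\epsilon\in(0,1)$, there are biases for which this residual network is within $\epsilon$ of the identity on the unit sphere, and every run of consecutive blocks has Lipschitz constant and Jacobian operator norm at most $2$ there.*

*Proof.* Let $M$ bound the operator norms of all the matrices. Take $b=T\mathbf 1$ and $b'=-V\phi_l(\mathbf 1)$, where $\mathbf 1$ is the vector of ones and $T>M$. The branch vanishes at $z=0$ and is $\zeta$-Lipschitz on the unit ball, with $\zeta=M^2/(T-M)$. Each block therefore moves a unit vector by at most $2\zeta$, and its Lipschitz constant and Jacobian norm are at most $(1+\zeta)/(1-\zeta)$. Choose $T$ so that $\zeta\le\epsilon/(4L)$. $\square$

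## 4 APPLICATIONS

### 4.1 COLLAPSE OF THE INPUT SPHERE

In theorem 1, shrinkage means that few inputs can be told apart. In high dimension this forces almost all inputs into a single cone, as in [GERS].

Write $z^{(0)}=x$. We call the network (2.1) **$K$-stable** if it is defined on the whole unit sphere and satisfies there
$$\|J_{0\to l}(x)\|_{av}\le K,\qquad |z^{(L)}(x)-z^{(L)}(x')|\le K\,|z^{(j)}(x)-z^{(j)}(x')|$$
for all $1\le l\le L$ and $0\le j<L$.

**Corollary 1.** *For $K\ge1$ and $\epsilon\in(0,1)$ there are $L_0,\eta,c>0$, depending only on $\Phi,K,\epsilon$, such that the following holds with probability at least $1-e^{-cn}$ whenever $1\le k\le cd$. Every $K$-stable network of depth $L\ge L_0$ whose first $L_0$ layers are $(k,\eta)$-close maps all but a fraction $e^{-cd}$ of the sphere into one ball of radius $2\epsilon$.*

*Proof.* Put $\rho=1-\epsilon^2/(2K^2)$. Choose $L_0$ so that the right side of (3.1) exceeds $K^2$ for every choice of activations. Let $c_*,C_*,\eta$ be the constants of theorem 1 at that depth.

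By Lévy's concentration inequality there is $c'>0$ such that, for large $d$, every subset of the sphere of measure at least $e^{-c'd}$ has an $(\epsilon/K)$-neighbourhood of measure at least $1-e^{-c'd}$. Take $c\le c'$, and suppose that an initialization admits a network violating the claim. That network is $K$-Lipschitz, so the preimage of every ball of radius $\epsilon$ has measure less than $e^{-c'd}$.

Draw $N=\lceil e^{C_*L_0^3k}\rceil$ uniform inputs, independently of the initialization. If $c$ is small, then $d$ is large, $k\le\eta d$, $N\le e^{c_*n}$ and $N^2e^{-c'd}\le\frac12$. With probability at least $\frac12$, the outputs are pairwise at least $\epsilon$ apart. Stability then makes the sample $\rho$-spread, so the conclusion of theorem 1 fails for it. By Fubini's theorem, such initializations have probability at most $2e^{-c_*n}\le e^{-cn}$. $\square$

By observation 1, SGD must process $\Omega(d)$ examples before the network can be both stable and far from constant. If $d$ is proportional to $n$, any algorithm must change some weight matrix by a constant fraction of its Frobenius norm. The residual network of proposition 1 is 2-stable and nearly the identity, with no change to its weight matrices.

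### 4.2 THE INFORMATION NEEDED BY VERY DEEP NETWORKS

So far we have used only the first few layers. We now show that the cost of the repair grows with the whole depth, even when $L\gg n$.

Let $\mathbb P$ be the law of the initialization, with biases independent across layers and independent of the weights. Fix $K$ and a finite set $\mathcal X$ of inputs. Let $H$ be the largest value of $\log\#S$ over $\rho$-spread sets $S\subset\mathcal X$ on which $\|J_{j\to l}\|_{av}\le K$ for all $1\le j<l\le L$. Put $H=0$ if there is no such non-empty set.

**Corollary 2.** *There are $c,C>0$, depending only on $\Phi,\rho,K$, such that if $L\ge C$ and $\#\mathcal X\le e^{cn}$, then*
$$\mathbb P(H\ge t)\le e^{-cnLt}\qquad\text{for all }t\ge C.$$
*Moreover, every law $\mathbb Q$ of trained parameters satisfies*
$$\mathbb E_{\mathbb Q}H\le C\Big(1+\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)}{nL}\Big).\tag{4.1}$$

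*Proof.* Choose $L_0,c_*,C_*,\eta$ as in the previous proof, for the present $\rho$. We may assume $t\le cn$. Put $k=\lfloor t/(C_*L_0^3)\rfloor$. For suitable $c,C$ we have $1\le k\le\eta n$ and $e^{-c_*n}\le\frac12$.

Layers $2,\dots,L$ contain at least $L/(2L_0)$ disjoint blocks of length $L_0$. Condition on all layers before one block. The block is then a network of the form (2.1), with $d=n$ and a fixed set of inputs. The set $\mathcal G$ of weights that satisfy the conclusion of theorem 1, when used as an initialization, has probability at least $\frac12$.

Suppose that the block keeps $e^t$ of its inputs spread with Jacobians bounded by $K$. By observation 1, its weights are at Frobenius distance at least $\eta\sqrt k$ from $\mathcal G$. By the Gaussian isoperimetric inequality, this has conditional probability at most $e^{-n\eta^2k/2}$. Multiplying over the blocks proves the first claim.

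For $\lambda=cnL/2$, the first claim gives $\mathbb E_{\mathbb P}e^{\lambda H}\le2e^{\lambda C}$. The Donsker–Varadhan inequality $\lambda\,\mathbb E_{\mathbb Q}H\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^{\lambda H}$ now gives (4.1), after enlarging $C$. $\square$

The shift in theorem 2 has divergence $\frac n2\sum_l\|\Delta^{(l)}\|_F^2=O\big(n(d+L\log N)\big)$. So (4.1) is sharp up to constants at large depth.

As an example, let $\mathbb Q$ be a Gibbs posterior for $T$ examples with losses in $[0,1]$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le T$, and the entropy $H$ is at most of the order of one plus the number of examples per neuron.

## 5 DISCUSSION

### 5.1 THEORETICAL AND PRACTICAL IMPLICATIONS

Our results justify the use of calculations at initialization as a guide to trained networks. The trade-off remains in force on every part of the signal that training has not specifically protected, and the protected part has dimension at most proportional to the rank of the update. This gives a mechanism for the compression of deep representations that does not rely on weight decay.

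The results also make precise the argument of He et al. (2016) that the identity is easier to reach in a residual network. Starting from random weights, one architecture needs only its biases, while the other needs an update of rank $\Omega(d)$ to get there stably.

There are limitations. The constants are not optimized and are too weak for numerical predictions. Theorem 2 is asymptotic in the width. For deterministic training we show that one of the first layers must change substantially, while the bound that grows with the whole depth is proved only for the divergence in corollary 2.

### 5.2 REMEDYING STRATEGIES

Possibilities 3 and 4 are the two ways out. Shaped activations (Martens et al., 2021; Li et al., 2022) keep the total nonlinearity small from the start. Trainable activations and trainable gains after the normalization, which (2.1) does not include, can make it small during training. When the nonlinearity is fixed, the optimizer has to produce updates with many significant singular values. Enlarging an update of low rank cannot substitute for this.

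## A PROOF DETAILS

We use three standard facts (Boucheron et al., 2013; Vershynin, 2018).

- **(F1)** Let $F$ be a function of independent $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries, $\lambda$-Lipschitz for the joint Frobenius norm. Then $\operatorname{Var}F\le\lambda^2/n$ and $\mathbb P(|F-\mathbb EF|>t)\le2e^{-nt^2/(2\lambda^2)}$.
- **(F2)** Such a matrix satisfies $\mathbb P(\|G\|_{op}>3)\le e^{-n/2}$ and $\mathbb E\|G\|_{op}^4=O(1)$.
- **(F3)** For $\eta\le1$, the unit ball of an $m$-dimensional normed space contains an $\eta$-net of size at most $(3/\eta)^m$.

### A.1 PROOF OF THEOREM 1

Embed the inputs in $\mathbb R^n$ by the isometry $\iota x=\sqrt{n/d}\,(x,0)$. We may then take every $G^{(l)}$ to be $n\times n$ with $\mathcal N(0,1/n)$ entries, the actual first layer being $G^{(1)}\iota$. Put
$$\beta=\tfrac18(1-\rho)\min_{\phi\in\Phi}\nu_\rho(\phi),\qquad \kappa(\phi)=\tfrac12(1-\rho)\nu_\rho(\phi)+\beta.$$
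For an input $x$, define
$$a_l=\frac1{|y^{(l)}|},\qquad \gamma_l=\big|\phi_l'(z^{(l)})\big|,\qquad g_l=a_1\cdots a_l\,\gamma_1\cdots\gamma_{l-1}.$$

The main tool is the notion of a regular subspace. A *catalogue* is a finite set $\mathcal C$ of pairs $(p,u)\in\mathbb R^n\times\mathbb R^n$. Each pair represents a possible preactivation $Gp+u$. Given a subspace $V$, let $p^\perp$ be the component of $p$ orthogonal to $V$, and write
$$m=G(p-p^\perp)+u,\qquad w=|p^\perp|.$$
Let $\mathcal F$ be a finite set of Lipschitz functions $\mathbb R^2\to\mathbb R$, let $\delta>0$, and let $\Gamma$ be an independent matrix with $\mathcal N(0,1/n)$ entries. We call $V$ **regular** for $(G,\mathcal C)$ if, for all $f\in\mathcal F$ and all $(p,u),(p',u')\in\mathcal C$, possibly equal,
$$\Big|\ \big|f(Gp+u,\,Gp'+u')\big|-\Big(\mathbb E_\Gamma\big|f(m+\Gamma p^\perp,\ m'+\Gamma p'^\perp)\big|^2\Big)^{1/2}\Big|\le\delta(w+w').\tag{A.1}$$

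We need three lemmas, which are proved in appendix A.3.

**Lemma 1** (Regularity). *For every $\mathcal F$ and $\delta$ there are $c_1,n_1>0$ such that the following holds. Let $n\ge n_1$, let $1\le q\le c_1n$ be an integer, and let $\mathcal C$ be a catalogue independent of $G$ with $\#\mathcal C\le e^{c_1n}$. With probability at least $1-e^{-c_1nq}$, there is a regular subspace of dimension at most $2q$.*

**Lemma 2** (One layer). *There are $\mathcal F$ and $\delta\in(0,1)$, depending only on $\Phi,\rho$, such that the following holds. Let $V$ be regular, and let $\tilde z=Gp+u$ and $\tilde z'=Gp'+u'$ come from the catalogue. Suppose they are within $\delta$ of unit vectors $z$ and $z'$. Then $|m|\le2$ and $w\le2$. If also $\langle z,z'\rangle\le\rho$, $|m-m'|\le\delta$ and $|w-w'|\le\delta$, then for every $\phi\in\Phi$*
$$|z-z'|^2\le e^{\beta}|p-p'|^2,\tag{A.2}$$
$$|\phi(\tilde z)-\phi(\tilde z')|^2\le e^{-\kappa(\phi)}\,|\phi'(z)|^2\,|z-z'|^2,\qquad |\phi'(z)|^2\ge\beta.\tag{A.3}$$

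**Lemma 3** (Jacobians). *There is $C_2$, depending only on $\beta$, such that the following holds if $\eta\le e^{-C_2L}$ and $1\le k\le\eta d$. With probability at least $1-2Le^{-n/2}$, all $\|G^{(l)}\|_{op}\le3$, and for all $(k,\eta)$-close parameters, all $l\le L$ and all inputs on which the first $l$ layers are defined,*
$$\gamma_1^2,\dots,\gamma_{l-1}^2\ge\beta\quad\Longrightarrow\quad\|J_{0\to l}\|_{av}^2\ge\tfrac12g_l^2.$$

Take $\mathcal F,\delta$ from lemma 2 and $c_1$ from lemma 1. Put
$$\alpha=\tfrac12\sqrt{1-\rho},\qquad B=\big(8/(\alpha\beta)\big)^L,\qquad \eta=e^{-C_0L},$$
where $C_0$ is a sufficiently large constant. We prove the theorem with this $\eta$ and with a constant $C\ge C_0$ in the condition on $\#S$. This is enough, because decreasing $\eta$ only strengthens the hypotheses. Note that $n\ge d\ge e^{C_0L}$. We work on the event of lemma 3.

**Step 1: approximating the forward pass.** Fix $(k,\eta)$-close parameters. Write $W^{(l)}-G^{(l)}=T_l+R_l$, with $\operatorname{rank}T_l\le k-1$ and $\|R_l\|_{op}\le\eta$. Choose an isometry $E_l:\mathbb R^k\to\mathbb R^n$ whose range contains $b^{(l)}$ and the range of $T_l$.

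For $x\in S$, let $\tau(x)$ be the largest $l\in\{0,\dots,L\}$ with $\prod_{j\le l}(1+a_j)\le B$. For $1\le l\le\tau$ there is $t_l\in\mathbb R^k$ with
$$z^{(l)}=a_lG^{(l)}h^{(l-1)}+E_lt_l+a_lR_lh^{(l-1)}.$$
Since $|h^{(l-1)}|\le1$, we have $|t_l|\le1+4a_l\le4B$.

We round the ingredients to four finite sets that are fixed in advance.

- Round $x$ to a centre $\tilde h^{(0)}$ of the given cover. The centres may be taken in the unit ball.
- Round $E_l$ to $\tilde E_l$ in an $\eta$-net of the operator-norm unit ball, of size at most $(3/\eta)^{nk}$.
- Round $t_l$ to $\tilde t_l$ in a $4B\eta$-net of the ball of radius $4B$, of size at most $(3/\eta)^k$.
- Round $a_l$ down to a multiple $\tilde a_l$ of $B\eta$. There are at most $2/\eta$ possible values.

The matrices $\tilde E_l$ do not depend on $x$. Define
$$p_l=\tilde a_l\tilde h^{(l-1)},\qquad u_l=\tilde E_l\tilde t_l,\qquad \tilde z^{(l)}=G^{(l)}p_l+u_l,\qquad \tilde h^{(l)}=\phi_l(\tilde z^{(l)}).\tag{A.4}$$
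The errors $e_0=|x-\tilde h^{(0)}|\le\eta$ and $e_l=|z^{(l)}-\tilde z^{(l)}|$ satisfy $e_l\le3a_le_{l-1}+12B\eta$. Every product of distinct $a_j$ with $j\le\tau$ is at most $B$. Hence, for large $C_0$,
$$e_l\le12(L+1)3^LB^2\eta\le\delta\qquad(l\le\tau).$$

**Step 2: regular subspaces for all updates.** Fix a sequence $\tilde E=(\tilde E_1,\dots,\tilde E_L)$ from the net. Let $\mathcal C_l(\tilde E)$ contain the pairs $(p_l,u_l)$ produced by (A.4) from *all* choices of $\tilde h^{(0)}$ and of $\tilde a_j,\tilde t_j$ in their finite sets. This catalogue depends only on $G^{(1)},\dots,G^{(l-1)}$. For $c\le c_1/2$ and large $C_0$, the bound $k\le\eta n$ gives
$$\#\mathcal C_l(\tilde E)\le e^{cn}(3/\eta)^{(k+1)L}\le e^{c_1n}.$$

Apply lemma 1 with
$$q=\Big\lceil c_1^{-1}\big(kL\log(3/\eta)+1\big)\Big\rceil=O(L^2k),$$
which is at most $c_1n$ for large $C_0$. Take a union bound over $l$ and $\tilde E$. Outside an event of probability $L(3/\eta)^{nkL}e^{-c_1nq}\le Le^{-n}$, every pair $(G^{(l)},\mathcal C_l(\tilde E))$ has a regular subspace of dimension at most $2q$.

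The total failure probability is at most $e^{-cn}$, and the rest of the proof is deterministic. Let $V_l$ be regular subspaces for the sequence $\tilde E$ obtained in step 1.

**Step 3: two inputs with the same label.** For $x\in S$ and $l\le\tau(x)$, let $m_l,w_l$ be the quantities attached to $(p_l,u_l)$ and $V_l$. By lemma 2, $w_l\le2$ and $m_l$ lies in the ball of radius 2 of the space $G^{(l)}V_l+\operatorname{range}\tilde E_l$. This space has dimension at most $2q+k$. By (F3), we can split the ball into at most $(12/\delta)^{2q+k}$ cells of diameter at most $\delta$.

The *label* of $x$ consists of $\tau(x)$ and, for each $l\le\tau(x)$, the value $\tilde a_l$, the cell of $m_l$ and the integer $\lfloor w_l/\delta\rfloor$. For large $C$, the number of labels is at most
$$(L+1)\Big[\frac2\eta\Big(\frac{12}\delta\Big)^{2q+k+1}\Big]^L<e^{CL^3k}.$$
So two distinct inputs $x,x'\in S$ have the same label.

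**Step 4: growth of the Jacobian.** Primes mark quantities belonging to $x'$. Put $\xi_l=|z^{(l)}-z'^{(l)}|^2$, which lies in $[2(1-\rho),4]$. Lemma 2 applies at every layer $1\le l\le\tau$. Since $\tilde a_l=\tilde a_l'\le a_l$, it gives
$$\xi_l\le e^\beta a_l^2\,\big|\tilde h^{(l-1)}-\tilde h'^{(l-1)}\big|^2,\qquad \big|\tilde h^{(l)}-\tilde h'^{(l)}\big|^2\le e^{-\kappa(\phi_l)}\gamma_l^2\xi_l,\qquad \gamma_l^2\ge\beta.\tag{A.5}$$
Also $|\tilde h^{(0)}-\tilde h'^{(0)}|^2\le4$.

Suppose first that $\tau=L$. Chaining (A.5) gives
$$2(1-\rho)\le\xi_L\le4e^\beta g_L^2\exp\Big(-\frac{1-\rho}2\sum_{l=1}^{L-1}\nu_\rho(\phi_l)\Big).$$
Since $e^\beta\le2$, lemma 3 yields (3.1).

Now suppose that $\tau<L$, so that $\prod_{j\le\tau+1}(1+a_j)>B$. For $j\le\tau$, (A.5) gives $2(1-\rho)\le4e^\beta a_j^2$. Hence $a_j\ge\alpha$ and $1+a_j\le2a_j/\alpha$. Moreover $1+a_{\tau+1}\le2\max(1,a_{\tau+1})$. So for $l=\tau$ or for $l=\tau+1$,
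$$a_1\cdots a_l\ge(\alpha/2)^LB=(4/\beta)^L.$$
This forces $l\ge1$. Since $\gamma_j^2\ge\beta$ for $j<l$, we get $g_l^2\ge16^L$. Lemma 3 gives $\|J_{0\to l}\|_{av}^2\ge e^L$, which exceeds the right side of (3.1). $\square$

### A.2 PROOF OF THEOREM 2

All limits are in probability as $n\to\infty$, with $S$ and $L$ fixed.

**The update.** Put $\rho_1=(\rho_0+\rho)/2$. There are $k=O(\log N)$ and $A\in\mathbb R^{k\times d}$ with the following properties: $\frac12\le\|Ax\|^2\le2$ on $S$, the vectors $Ax$ have pairwise cosines at most $\rho_1$, and $\sum A_{ij}^2\le4$. Indeed, by the Johnson–Lindenstrauss lemma and Markov's inequality, independent $\mathcal N(0,1/(kd))$ entries work with positive probability.

Let $E_1,\dots,E_L$ be independent $n\times k$ standard Gaussian matrices. Let $\chi_l=\mathbb E\phi_l'(X)\ne0$ be the first Hermite coefficient of $\phi_l$. Put $v_0^2=1+\sigma_b^2$ and $v_l^2=\|\phi_l\|_{\mathcal N}^2+\sigma_b^2$. For a small constant $\omega\le\frac12$, set
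$$\Delta^{(1)}=\frac{v_0}\omega E_1A,\qquad \Delta^{(l+1)}=\frac{v_l}{\omega\chi_l}\cdot\frac{E_{l+1}E_l^\top}n .$$
The rank bound is clear, and the norm bounds follow from $E_l^\top E_l/n\to I$. It suffices to prove the theorem for these random matrices, since Fubini's theorem then lets us fix their values.

**The forward pass.** Fix $x\in S$. Put $u_0=Ax$, $e=u_0/\|u_0\|$, and
$$\lambda_l=(\|u_{l-1}\|^2+\omega^2)^{-1/2},\qquad u_l=\lambda_lu_{l-1}.$$
Then $\|u_l\|^{-2}=1+\omega^2\|u_{l-1}\|^{-2}$, so $1-2\omega^2\le\|u_l\|^2\le1$ for $l\ge1$. In particular $\lambda_{j+1}\cdots\lambda_l=\|u_l\|/\|u_j\|\le\sqrt2$.

Define an idealized forward pass by $\bar h^{(0)}=x$ and
$$\bar z^{(l)}=E_lu_l+\frac{\omega\lambda_l}{v_{l-1}}\big(G^{(l)}\bar h^{(l-1)}+b^{(l)}\big),\qquad \bar h^{(l)}=\phi_l(\bar z^{(l)}).$$
Given the earlier layers, the rows of $(E_l,\bar z^{(l)})$ are i.i.d. Gaussian. By induction, the law of large numbers and Stein's lemma show that the empirical law of $\bar z^{(l)}$ tends to $\mathcal N(0,1)$ and that
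$$|\bar z^{(l)}|\to1,\qquad |\bar h^{(l)}|^2+\sigma_b^2\to v_l^2,\qquad E_l^\top\bar h^{(l)}/n\to\chi_lu_l.$$

Substituting in (2.1), a second induction gives $\big|y^{(l)}-\frac{v_{l-1}}{\omega\lambda_l}\bar z^{(l)}\big|\to0$. Therefore $|z^{(l)}-\bar z^{(l)}|\to0$ and $a_l\to\omega\lambda_l/v_{l-1}$. Finally,
$$|\bar z^{(l)}-E_le|^2\to2-2\|u_l\|\le4\omega^2.\tag{A.6}$$
All correlations within $S$ are thus at most $\rho_1+4\omega+o(1)$, which is less than $\rho$ for small $\omega$.

**The Jacobians.** Let $D_l$ and $\bar D_l$ be the diagonal matrices of $\phi_l'(z^{(l)})$ and $\phi_l'(\bar z^{(l)})$. Let $\bar\Pi_l$ project onto the orthogonal complement of $\bar z^{(l)}$. Put $F_l=E_l(I-ee^\top)$. The matrices $F_l$ are jointly independent of the vectors $E_je$, the initialization and the idealized pass. In particular, $\bar\Pi_lF_l-F_l$ has columns of norm $o(1)$. Up to $o(1)$ in operator norm,
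$$\frac{\partial z^{(l+1)}}{\partial z^{(l)}}=\lambda_{l+1}(P_l+Q_l)D_l,$$
where
$$P_l=\frac{F_{l+1}F_l^\top}{n\chi_l},\qquad Q_l=\bar\Pi_{l+1}\Big[\frac{(E_{l+1}e)(E_le)^\top}{n\chi_l}+\frac\omega{v_l}G^{(l+1)}\Big].$$
By (A.6) and (F2), $\|Q_l\|_{op}\le2\omega/|\chi_l|+3\omega/v_l+o(1)\le\frac12$ for small $\omega$. We claim that
$$\tfrac1nF_l^\top D_lF_l\to\chi_l(I-ee^\top),\qquad \tfrac1nF_l^\top D_l\,Q_{l-1}D_{l-1}\cdots Q_jD_j\,F_j\to0\quad(j<l).\tag{A.7}$$

With every $D_i$ replaced by $\bar D_i$, the first limit is the law of large numbers. The second holds because $F_l$ is independent of the other factors, whose product has bounded columns.

To undo the replacement, telescope so that all factors to the right of $D_i-\bar D_i$ are idealized. Then $D_i-\bar D_i$ acts on vectors whose coordinates are conditionally Gaussian with bounded variance, so their mean fourth power is bounded in probability. The mean fourth power of the diagonal of $D_i-\bar D_i$ tends to zero. This is because $|z^{(i)}-\bar z^{(i)}|\to0$, the limiting law has a density, and $\phi_i'$ is bounded and continuous almost everywhere. The Cauchy–Schwarz inequality now proves (A.7).

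Expand a product of consecutive factors $(P_i+Q_i)D_i$ into words in $P$ and $Q$. By (A.7), a word with a $Q$ between two $P$'s tends to zero, and an unbroken run of $P$'s has norm at most $\max_i|\chi_i|^{-1}+o(1)$. The remaining words have the form $Q^aP^bQ^{a'}$. Summing over $a$ and $a'$ gives, for $1\le j<l$,
$$\Big\|\frac{\partial z^{(l)}}{\partial z^{(j)}}\Big\|_{op}\le\sqrt2\,\Big(1+4\max_i|\chi_i|^{-1}\Big)+o(1).$$
To obtain $J_{j\to l}$, we multiply $\partial z^{(l)}/\partial z^{(j+1)}$ by a projection and by $a_{j+1}W^{(j+1)}$. The last matrix has bounded operator norm for $j\ge1$, and bounded $\|\cdot\|_{av}$ for $j=0$. $\square$

### A.3 REGULAR SUBSPACES AND UNIFORM JACOBIAN BOUNDS

*Proof of lemma 1.* Condition on the catalogue. Fix a subspace $V$ and two entries. Given the restriction of $G$ to $V$, the vectors $m,m'$ are determined, and $(Gp^\perp,Gp'^\perp)$ has the law of $(\Gamma p^\perp,\Gamma p'^\perp)$. The map
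$$\Gamma\mapsto\big|f(m+\Gamma p^\perp,\ m'+\Gamma p'^\perp)\big|$$
is $\mathrm{Lip}(f)(w+w')$-Lipschitz. By (F1), its mean and its root mean square differ by at most $\mathrm{Lip}(f)(w+w')/\sqrt n$. The tail bound in (F1) then shows that, for suitable $c_1$ and $n_1$, these two entries violate (A.1) for some $f\in\mathcal F$ with conditional probability at most $e^{-3c_1n}$.

Now fix a sequence of $q$ pairs of entries. Let $V_j$ be the span of the vectors $p,p'$ in the first $j$ pairs, with $V_0=\{0\}$. Let $A_j$ be the event that the $j$-th pair violates (A.1) relative to $V_{j-1}$. This event is determined by the restriction of $G$ to $V_j$. Given the restriction to $V_{j-1}$, it has probability at most $e^{-3c_1n}$. Hence
$$\mathbb P(A_1\cap\dots\cap A_q)\le e^{-3c_1nq}.$$

If no subspace of dimension at most $2q$ is regular, then choosing violating pairs one after another produces a sequence for which all the $A_j$ occur. There are at most $e^{2c_1nq}$ sequences, so a union bound finishes the proof. $\square$

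*Proof of lemma 2.* We first replace each $|\phi'|$ by a Lipschitz minorant. Let $\psi_0$ equal $|\phi'|$ away from the kinks and $0$ at them. This function is lower semicontinuous, so the $\Lambda$-Lipschitz functions
$$\psi(t)=\inf_{t'}\big(\psi_0(t')+\Lambda|t-t'|\big)$$
increase to $\psi_0$ as $\Lambda\to\infty$. They satisfy $0\le\psi\le|\phi'|$. By Chebyshev's inequality and dominated convergence, we can fix $\Lambda$ so that
$$\mathbb E\big[\phi'(Y)^2-\psi(Y)^2\big]\le\beta/2\tag{A.8}$$
for every random variable $Y$ with $\mathbb EY^2\le1$ and density at most $(1-\rho)^{-1/2}$.

Let $\mathcal F$ consist of the functions $t_1$ and $t_1-t_2$ and, for each $\phi\in\Phi$, the functions $\phi(t_1)-\phi(t_2)$ and $\psi(t_1)$. The constants in $O(\delta)$ below depend only on $\Phi$ and $\rho$, and $\delta$ is chosen last.

Put $R=(|m|^2+w^2)^{1/2}$. Inequality (A.1), with $f=t_1$ and two equal entries, gives $\big||\tilde z|-R\big|\le2\delta R$. So $R=1+O(\delta)$, which proves the first claim.

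Now assume the additional hypotheses. Put $\mu=m/R$ and $\sigma=w/R$, so that $|\mu|^2+\sigma^2=1$. Both $m,m'$ are within $O(\delta)$ of $\mu$, and both $w,w'$ are within $O(\delta)$ of $\sigma$. The coordinates of $(\Gamma p^\perp,\Gamma p'^\perp)$ are distributed as $(wX,w'X')$, where $X,X'$ are standard normal with some correlation $r\in[-1,1]$. Therefore (A.1) gives
$$|f(\tilde z,\tilde z')|^2=\frac1n\sum_i\mathbb Ef(\mu_i+\sigma X,\ \mu_i+\sigma X')^2+O(\delta)\qquad(f\in\mathcal F).\tag{A.9}$$

Write $\xi=|z-z'|^2\ge2(1-\rho)$. Taking $f=t_1-t_2$ gives $\xi=2\sigma^2(1-r)+O(\delta)$. For small $\delta$, it follows that
$$1-r\ge1-\rho-O(\delta),\qquad \sigma\ge\tfrac12\sqrt{1-\rho}.$$
Moreover $|p-p'|^2\ge|p^\perp-p'^\perp|^2=\mathbb E(wX-w'X')^2=\xi+O(\delta)$, which proves (A.2).

For $j\ge2$ we have
$$j(1-r)-(1-r^j)=(1-r)\sum_{i<j}(1-r^i)\ge(1-r)^2.$$
So every Lipschitz function $f:\mathbb R\to\mathbb R$ satisfies
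$$\mathbb E\big(f(X)-f(X')\big)^2=2\sum_j\hat f_j^2(1-r^j)\le2(1-r)\|f'\|_{\mathcal N}^2-2(1-r)^2\|f-\overline f\|_{\mathcal N}^2.$$
This is the convexity of the correlation map that drives the argument of [GERS].

Apply this inequality to $f(t)=\phi(\mu_i+\sigma t)$ and average over $i$. Let $Y=\mu_I+\sigma X$, where $I$ is a uniform index. Since $|\mu|\le1$, at least three quarters of the coordinates of $\mu$ lie in $[-2,2]$. Using (A.9) and $\sigma\le1$, we obtain
$$|\phi(\tilde z)-\phi(\tilde z')|^2\le\xi\Big[\mathbb E\phi'(Y)^2-\tfrac34(1-\rho)\nu_\rho(\phi)\Big]+O(\delta).$$

The variable $Y$ meets the conditions of (A.8). Put $\gamma=|\phi'(z)|\le1$. By (A.8) and (A.9),
$$\mathbb E\phi'(Y)^2\le|\psi(z)|^2+\beta/2+O(\delta)\le\gamma^2+\beta/2+O(\delta).$$
Since $\frac14(1-\rho)\nu_\rho(\phi)\ge2\beta$, for small $\delta$ we conclude that
$$0\le|\phi(\tilde z)-\phi(\tilde z')|^2\le\xi\big(\gamma^2-\kappa(\phi)\big)\le e^{-\kappa(\phi)}\gamma^2\xi.$$
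This gives both parts of (A.3). $\square$

*Proof of lemma 3.* Put $\theta=\beta^{L/2}/100$, and recall that $n\ge d\ge e^{C_2L}$. For diagonal matrices $D_1,\dots,D_{l-1}$ with entries in $[-1,1]$, define
$$M(G,D)=G^{(l)}D_{l-1}G^{(l-1)}\cdots D_1G^{(1)}\iota,\qquad \pi(D)=\prod_{j<l}\|D_j\|_{av}.$$
We bound $\|M(G,D)\|_{av}$ from below for all $D$ at once. This is possible because $D$ has fewer than $nL$ parameters, whereas the norm concentrates at speed $nd$.

First fix $D$. Since $\mathbb E|D_jG^{(j)}v|^2=\|D_j\|_{av}^2|v|^2$, we have $\mathbb E\|M(G,D)\|_{av}^2=\pi(D)^2$. Let $\bar G^{(j)}$ be the nearest point to $G^{(j)}$, in Frobenius norm, of the convex set $\{\|\cdot\|_{op}\le3\}$. This projection is 1-Lipschitz. Hence $F=\|M(\bar G,D)\|_{av}$ is $4^Ld^{-1/2}$-Lipschitz in $G$.

By (F2) and the Cauchy–Schwarz inequality, $|\mathbb EF^2-\pi(D)^2|\le e^{O(L)-n/4}$. Together with the variance bound in (F1), this gives $|\mathbb EF-\pi(D)|\le\theta$ for large $C_2$. Thus
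$$\mathbb P\big(F<\pi(D)-2\theta\big)\le2\exp\Big(-\frac{nd\,\theta^2}{2\cdot16^L}\Big).$$

Restrict the entries of $D$ to a grid of spacing $\theta/(L3^L)$. There are $e^{O(nL^2)}$ choices of $l$ and $D$, so for large $C_2$ the union of these events has probability at most $e^{-n}$. By (F2), all $\bar G^{(j)}=G^{(j)}$ outside an event of probability $Le^{-n/2}$. Rounding to the grid then changes $\|M(G,D)\|_{av}$ and $\pi(D)$ by at most $\theta$ each. So, with the stated probability,
$$\|M(G,D)\|_{av}\ge\pi(D)-4\theta\qquad\text{for all }l\text{ and all }D.\tag{A.10}$$

Now take $(k,\eta)$-close parameters and an input. Let $D_j$ be the diagonal matrix of $\phi_j'(z^{(j)})$, so that $\|D_j\|_{av}=\gamma_j$. Let $\Pi_j$ project onto the orthogonal complement of $z^{(j)}$. Then
$$J_{0\to l}=a_1\cdots a_l\ \Pi_lW^{(l)}D_{l-1}\cdots D_1\Pi_1W^{(1)}\iota.$$
Each $\Pi_jW^{(j)}$ equals $G^{(j)}+R_j$ plus a matrix of rank at most $k$, where $\|R_j\|_{op}\le\eta$. Therefore $J_{0\to l}/(a_1\cdots a_l)$ agrees with $M(G+R,D)$ on a subspace of $\mathbb R^d$ of codimension at most $kL$.

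The matrix $M(G+R,D)$ has operator norm at most $4^L$, and it is within $L4^L\eta$ of $M(G,D)$. Using (A.10) and $k\le\eta d$, for large $C_2$ we get
$$\frac{\|J_{0\to l}\|_{av}}{a_1\cdots a_l}\ge\pi(D)-4\theta-L4^L\eta-4^L\sqrt{kL/d}\ge\pi(D)-6\theta.$$
If all $\gamma_j^2\ge\beta$, then $\pi(D)\ge100\,\theta$. Hence $\|J_{0\to l}\|_{av}\ge0.94\,g_l$. $\square$

**Remark 2.** *Theorem 1 and corollary 1 also hold when the $G^{(l)}$ are independent Haar-distributed elements of $SO(n)$, with $G^{(1)}\iota$ as the first layer. Only lemmas 1 and 3 use the law of $G$.*

*In lemma 1, condition on the restriction of $G$ to $V$, and let $U$ be the span of $p^\perp$ and $p'^\perp$. The restriction of $G$ to $U$ is a uniformly random isometry into $(GV)^\perp$. It can be generated by projecting $\Gamma|_U$ onto $(GV)^\perp$ and orthonormalizing. Here $\dim U\le2$ and $\dim V\le2c_1n$. For any fixed $\delta'>0$ and small enough $c_1$, chi-squared tail bounds show that this changes $\Gamma|_U$ by at most $\delta'$ in operator norm, except with probability $e^{-c(\delta')n}$. So the bound $e^{-3c_1n}$ on a single violation persists with a smaller $c_1$.*

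*In lemma 3, the second moment is the same and no truncation is needed. Fact (F1) is replaced by $\mathbb P(|F-\mathbb EF|>t)\le2e^{-(n-2)t^2/(24\lambda^2)}$, which holds for $\lambda$-Lipschitz functions on products of copies of $SO(n)$ (Meckes, 2019, theorem 5.17).*
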